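# When Does Asynchronous Best Response Need a Proximal Term? Four Obstructions for Potential Games with Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized inexact best-response (BR) schemes are known to converge in potential games with delayed rival information, provided the proximal parameters grow linearly with the delay bound $\tau$. We determine the interaction networks on which this requirement can be dropped. Label each player by the dimension of its strategy, and attach an extra leaf of the same dimension to each player that uses a proximal term. There are exactly four obstructions: a cycle, a three-leaf star with a two-dimensional center, and the paths with dimensions $1\text{–}2\text{–}2\text{–}1$ and $2\text{–}3\text{–}2$.

If none is present, the iterates converge almost surely to a single Nash equilibrium for every $\tau$. This holds in every player-wise strongly convex game with regular equilibria, even if the potential is nonconvex and the errors are not summable. If an obstruction is present, there is a strongly convex quadratic game in which suitable delays defeat the inexact scheme almost surely, for all proximal parameters up to a constant multiple of $\tau$. In particular, a proximal term can destroy convergence: we give a two-player game in which small and large proximal parameters succeed while intermediate ones fail.

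## 1 Introduction

In a potential game [2], a best response to current information decreases the potential. A best response to outdated information need not do so. Lei and Shanbhag [1] studied a scheme in which a randomly chosen player knows its own strategy, sees each rival with a delay of at most $\tau$, and computes an inexact proximal BR. They proved almost sure convergence to the set of Nash equilibria (NE) when the proximal parameters exceed a threshold of order $\tau$. They also proved that the proximal term can be omitted when the players' problems are strongly convex and there are no delays.

**Motivation.** These two results suggest that the proximal term is what protects the players against delay. This protection is expensive, since it requires a bound on $\tau$ and shortens every step. We ask when it is needed, and whether it can do harm.

**Problems of interest.** Player $i\in\{1,\dots,N\}$ chooses $x_i\in X_i\subset\mathbb R^{n_i}$ to minimize a possibly expectation-valued cost $f_i(x_i,x_{-i})$. The game has a potential $P$, meaning that $f_i-P$ does not depend on $x_i$.

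A *network* is a finite simple graph $G$ with a dimension $n_i\ge1$ at each vertex. The game is *on $G$* if $\nabla^2_{ij}P\equiv0$ whenever $i\ne j$ are nonadjacent. We consider two problems.

**(P1)** *Pure BR.* On which networks does the scheme without proximal terms converge for all games and all delay bounds?

**(P2)** *Proximal BR.* How does the answer change when some players use fixed proximal parameters $\mu_i>0$?

Both are answered by the following four networks, which we call *obstructions*:

- **(O1)** a cycle with all dimensions equal to $1$;
- **(O2)** a star with a center of dimension $2$ and three leaves of dimension $1$;
- **(O3)** a path with dimensions $1,2,2,1$;
- **(O4)** a path with dimensions $2,3,2$.

A network *contains* an obstruction if it has a subgraph of that shape, not necessarily induced, whose dimensions are at least those listed. For $\mu\in\mathbb R^N_+$, the *augmented network* $G^\mu$ is obtained by attaching an auxiliary leaf $i'$ of dimension $n_i$ to each $i$ with $\mu_i>0$.

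**Prior research.**

*(i) BR schemes.* Regularized Gauss–Seidel schemes for potential games were analyzed in [3]. Randomization and delays were added in [1], and rates for potential-based asynchronous schemes were recently obtained in [5]. A different approach accommodates delays by assuming that the proximal BR map is a contraction [4].

*(ii) Asynchronous iterations.* For a linear iteration with matrix $C$ and scalar blocks, Chazan and Miranker [6] showed that convergence under all bounded delays is equivalent to $\rho(|C|)<1$. For larger blocks, contraction in a block-maximum norm [7] and block diagonal dominance [16] are sufficient. Randomized analyses for general positive definite systems require damping that depends on $\tau$ [8, 9]. The method of [10] has delay-free parameters, but it reads all blocks from one common outdated copy, with delays independent of the activations.

*(iii) Signs and matrix products.* With scalar blocks, the signs on a forest can be removed by changing the signs of the variables, as in the theory of walk-summability [11]; see [12] for block variants. Together with [6], this essentially settles the scalar, linear, deterministic case of (P1). The invariant norm in Lemma 3 is of the type used by Protasov [13]. The change between dimensions two and three in (O4) parallels a phenomenon for words in two positive definite matrices [14]. Using an unlikely run of events to erase a bounded memory is a device familiar from [15].

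| Work | Blocks | Requirement under delays | Type |
|---|---|---|---|
| [6] | scalar | spectral condition on a given matrix | necessary and sufficient |
| [4, 7, 16] | vector | contraction or diagonal dominance | sufficient |
| [8, 9] | scalar | damping depending on $\tau$ | sufficient |
| [1] | vector | $\mu_i$ of order $\tau$ | sufficient |
| This work | vector | no obstruction in $G^\mu$ | necessary and sufficient for the network |

**Contributions.**

**(i)** In Section 2 we prove almost sure convergence to a single NE for every $\tau$ when $G^\mu$ contains no obstruction. We assume neither weak coupling nor convexity of $P$.

**(ii)** In Section 3 we show that every obstruction yields a game in which the scheme fails almost surely for all parameters between $\mu$ and $c\tau$. On all these networks, the linear threshold of [1] therefore has the optimal order.

**(iii)** In Section 4 we show that the set of safe proximal parameters can be disconnected. We also characterize the block patterns on which asynchronous block Jacobi converges for every positive definite matrix.

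**Notation.** We write $n=\sum_in_i$ and $X=\prod_iX_i$. The Euclidean norm is $\|\cdot\|$, and $\Pi_Y$ is the projection onto $Y$. A *weighting* of a network is a symmetric block matrix $W$ with $W_{ij}=0$ unless $i$ and $j$ are adjacent; in particular, $W_{ii}=0$.

We use the conditional Borel–Cantelli lemma [17]: if $E_k\in\mathcal G_{k+1}$ for a filtration $(\mathcal G_k)$, then almost surely (a.s.) on $\{\sum_k\mathbb P(E_k\mid\mathcal G_k)=\infty\}$, infinitely many $E_k$ occur.

## 2 Networks without Obstructions

We recall the scheme in Section 2.1 and derive a contraction property in Section 2.2. Convergence is proved in Section 2.3 and extended in Section 2.4.

### 2.1 The Algorithm

For $\mu_i\ge0$, define
$$T_i(y)=\operatorname*{argmin}_{z\in X_i}\Big[P(z,y_{-i})+\frac{\mu_i}2\|z-y_i\|^2\Big].$$
Let $\widehat T_i$ be the same map with $\mu_i=0$, and put $\mathcal B_i(x)=(\widehat T_i(x),x_{-i})$.

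At time $k$, player $i$ has the *view* $y^i(k)=(x_j(k-d_{ij}(k)))_{j=1}^N$. We set $x(k)=x(0)$ for $k<0$.

**Algorithm 1** ([1]). Choose $x(0)\in X$. For $k=0,1,\dots$:

- **(S.1)** Draw a player $i_k=i$ with probability $p_i>0$.
- **(S.2)** Set $x_i(k+1)=T_i(y^i(k))+\varepsilon(k+1)\in X_i$, and leave the other blocks unchanged.

### 2.2 Assumptions and Preliminary Results

**Assumption 1.** Each $X_i$ is compact and convex. The game is on $G$, the potential is $C^2$ near $X$, and $\nabla^2_{ii}P\succeq aI$ on $X$ for some $a>0$ and all $i$.

**Assumption 2 (Regular equilibria).** At every NE $x^*$, the following hold, where $\mathcal C_i$ is the normal cone of $X_i$ at $x_i^*$ and $V_i=\mathcal C_i^\perp$.

(a) Each $X_i$ coincides with a polyhedron near $x_i^*$, and $-\nabla_iP(x^*)$ lies in the relative interior of $\mathcal C_i$.

(b) The Hessian of $P$ at $x^*$, as a form on $V=\prod_iV_i$, is nonsingular. It may be indefinite.

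**Assumption 3 (Delays and errors).** We have $d_{ij}(k)\in\{0,\dots,\tau\}$, $d_{ii}(k)=0$, and $\varepsilon(k)\to0$ a.s. The index $i_k$ is independent of the $\sigma$-field $\mathcal F_k$ generated by the iterates and delays up to time $k$ and the earlier indices.

**Remark 1.** At an interior NE, Assumption 2 only asks for a nonsingular Hessian. If $X$ is a polytope, the assumption holds for $P(x)+c^Tx$ for almost every $c$. Indeed, (b) follows from Sard's theorem on each face. If (a) fails on a face $F$, then the projection of $-c$ onto the direction space of some larger face lies in a fixed $C^1$ image of $F$, which is a null set.

The first lemma says that, without obstructions, each player can choose coordinates in which all interactions have the same sign.

**Lemma 1.** *Let $W$ be a weighting of a network containing no obstruction. Then orthonormal bases can be chosen at the vertices so that $W$ is entrywise nonnegative.*

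**Proof.** Call a vertex *large* if its dimension is at least $2$, and *scalar* otherwise. By (O1), the graph is a forest. By (O2), large vertices have degree at most $2$. By (O3), two adjacent large vertices cannot both have degree $2$.

Consider a connected component of the set of large vertices, together with its edges to scalar neighbors. We call this a *piece*. There are three possibilities. We use the fact that two vectors with nonnegative inner product have nonnegative coordinates in a suitable orthonormal basis, by Gram–Schmidt.

(a) *One large vertex with at most two scalar neighbors.* The blocks are two vectors, possibly zero. Choose the sign at one neighbor so that their inner product is nonnegative, and apply the fact.

(b) *Two large vertices $i,j$, where $j$ is a leaf and $i$ has at most one scalar neighbor.* Singular bases make $W_{ij}$ rectangular diagonal and nonnegative. Let $u\in\mathbb R^{n_i}$ be the block of the scalar neighbor. Negate each basis vector at $i$ on which $u$ has a negative coordinate, together with its partner at $j$, if it has one.

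(c) *Three large vertices $j,i,l$, where $j$ and $l$ are leaves.* By (O4), $n_i=2$. Choose the basis at $i$ to diagonalize $W_{ij}W_{ij}^T$. After negating one basis vector if necessary, the off-diagonal entry of $W_{il}W_{il}^T$ is nonnegative. The two rows of each block now have nonnegative inner product. Apply the fact at $j$ and at $l$.

Regard each edge between two scalar vertices as a further piece, which a choice of sign makes nonnegative. The pieces are edge-disjoint subtrees that share only scalar vertices. They can therefore be ordered so that each meets the union of its predecessors in at most one vertex. Negating all basis vectors of a piece leaves its blocks unchanged, so the choices can be matched successively. $\square$

**Lemma 2.** *Suppose $G^\mu$ contains no obstruction. Let $S=\prod_iS_i$ with subspaces $S_i\subset\mathbb R^{n_i}$. Let $Q$ be a positive definite quadratic form on $S$ with no cross terms between nonadjacent players. Then there are norms $|\cdot|_i$ on $S_i$ and $\rho<1$ such that, for all $i$ and $y\in S$,*
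$$\Big|\operatorname*{argmin}_{z\in S_i}\Big[Q(z,y_{-i})+\frac{\mu_i}2\|z-y_i\|^2\Big]\Big|_i\le\rho\max_j|y_j|_j. \tag{1}$$

**Proof.** Lowering dimensions and deleting vertices creates no obstruction, so we may take $S_i=\mathbb R^{n_i}$. Write $Q(y)=\frac12y^TAy$ and set
$$H_i=A_{ii}+\mu_iI,\qquad H=\operatorname{diag}(H_i),\qquad C=I-H^{-1/2}AH^{-1/2}.$$
The minimizer $z$ in (1) satisfies $H_i^{1/2}z=(CH^{1/2}y)_i$, and $C_{ii}=\mu_iH_i^{-1}$.

Weight $G^\mu$ by $W_{ij}=C_{ij}$ on the edges of $G$ and by $W_{ii'}=C_{ii}^{1/2}$ on the auxiliary edges. Since $C_{ii}=W_{ii'}W_{ii'}^T$, the matrix $C$ is entrywise nonnegative in the bases of Lemma 1. Its eigenvalues are less than $1$ because $A\succ0$. By the Perron–Frobenius theorem, so is its spectral radius.

Hence $h=\sum_{t\ge0}C^t\mathbf 1$ is positive, and $Ch=h-\mathbf 1\le\rho h$ for some $\rho<1$. The norms $|z|_i=\max_l|(H_i^{1/2}z)_l|/h_{i,l}$, computed in these bases, satisfy (1). $\square$

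### 2.3 Convergence Analysis

Lemma 2 concerns positive definite forms only. It gives no global contraction, and it does not apply directly at a saddle point of $P$. Random activation resolves both difficulties.

**Theorem 1 (Almost sure convergence for every delay bound).** *Let Assumptions 1–3 hold, and suppose $G^\mu$ contains no obstruction. Then $x(k)$ converges a.s. to a single, possibly random, NE.*

**Proof.** Let $\Lambda$ be the compact set of limit points of $x(k)$. We call $(x(k-\tau),\dots,x(k))$ the *window* at time $k$.

*Step 1: $\Lambda$ is closed under best responses.* Fix a ball $U$ with rational center and radius, a player $i$, and an integer $m$. Apply the conditional Borel–Cantelli lemma along each residue class modulo $m$. It shows that, a.s., if $x(k)\in U$ infinitely often, then infinitely often both $x(k)\in U$ and $i_k=\dots=i_{k+m-1}=i$. Fix a sample path on which this holds for all $(U,i,m)$ and $\varepsilon(k)\to0$.

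During such a run, the view of player $i$ is exact from time $k+\tau$ on. For fixed $x_{-i}$, the map $x_i\mapsto T_i(x)$ is a contraction with factor $\kappa_i=\mu_i/(\mu_i+a)$ and fixed point $\widehat T_i(x)$. Thus, for $\tau<t\le m$,
$$\|x(k+t)-\mathcal B_i(x(k))\|\le\kappa_i^{t-\tau}\operatorname{diam}X+\frac{\sup_{l>k}\|\varepsilon(l)\|}{1-\kappa_i}.$$
Let $U$ shrink to a point $\bar x\in\Lambda$ and let $m,k\to\infty$. Since $\mathcal B_i$ is continuous, there are times at which the entire window tends to $\mathcal B_i(\bar x)$. In particular, $\mathcal B_i(\Lambda)\subset\Lambda$.

Let $x^*$ minimize $P$ over $\Lambda$. Then $P(\mathcal B_i(x^*))\ge P(x^*)$, so $\mathcal B_i(x^*)=x^*$ for every $i$, and $x^*$ is an NE. Normalize so that $x^*=0$ and $P(0)=0$. By the preceding paragraph, there are times $k_q\to\infty$ at which the entire window tends to $0$.

*Step 2: Linearization.* Let $Q(v)=\frac12v^TAv$ be the Hessian form on $V$. Since $\nabla P(0)\perp V$, we have $P(v)=Q(v)+o(\|v\|^2)$ on $V$.

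For small $y$, the implicit function theorem gives a $C^1$ solution $z(y)\in V_i$, with $z(0)=0$, of
$$\Pi_{V_i}\big[\nabla_iP(z,y_{-i})+\mu_i(z-y_i)\big]=0.$$
The vector in brackets lies in the span of $\mathcal C_i$ and is close to $\nabla_iP(0)$. By Assumption 2(a), its negative lies in $\mathcal C_i$, which is also the normal cone at $z(y)\in X_i$. Hence $T_i(y)=z(y)\in V_i$ near $0$. Moreover, for $y\in V$,
$$T_i(y)=\operatorname*{argmin}_{z\in V_i}\Big[Q(z,y_{-i})+\frac{\mu_i}2\|z-y_i\|^2\Big]+o(\|y\|). \tag{2}$$
Likewise, $\mathcal B_i$ maps small $y\in V$ into $V$, and $\mathcal B_i(y)=L_iy+o(\|y\|)$. Here the linear map $L_i:V\to V$ minimizes $Q$ over block $i$.

*Step 3: The tangent directions of $\Lambda$ lie in a product subspace on which $Q$ is positive definite.* Write $L_\omega$ for a finite, possibly empty, product of the $L_i$, and define
$$S=\{v\in V:\ Q(L_\omega v)\ge0\text{ for every }\omega\}.$$
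Let $\mathcal K$ be the set of limits of $x^q/r_q$ with $x^q\in\Lambda\cap V$ and $r_q\downarrow0$. By Steps 1 and 2, $\mathcal K$ is invariant under each $L_i$, and $Q\ge0$ on $\mathcal K$. Therefore $\mathcal K\subset S$.

Put $L=L_N\cdots L_1$. Each $L_i$ strictly decreases $Q$ unless it fixes its argument, and the only common fixed point is $0$ because $A$ is nonsingular. So the quadratic form $Q(v)-Q(Lv)$ is positive definite. It follows that
$$S=\{v\in V:\ L^mL_\omega v\to0\text{ as }m\to\infty,\text{ for every }\omega\}.$$
Indeed, if $v\in S$, the nonincreasing sequence $Q(L^mL_\omega v)$ is bounded below, so its decrements tend to zero. Conversely, if $L^mL_\omega v\to0$, then $Q(L_\omega v)\ge\lim_mQ(L^mL_\omega v)=0$.

Thus $S$ is a subspace invariant under each $L_i$. For nonzero $v\in S$, we have $Q(v)\ge Q(v)-Q(Lv)>0$.

The invertible map $\sum_i(I-L_i)=\operatorname{diag}(A_{ii})^{-1}A$ sends $S$ into itself, hence onto itself. So each $v\in S$ equals $\sum_i(I-L_i)u$ for some $u\in S$. The $i$th summand lies in $S$ and is supported on block $i$. Therefore $S=\prod_iS_i$ with $S_i\subset V_i$.

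*Step 4: The iterates cannot escape.* Take the norms of Lemma 2 for $(S,Q)$, extend them to norms on $\mathbb R^{n_i}$, and put $|x|=\max_i|x_i|_i$. Suppose that $x(k)\not\to0$.

Fix a small $r>0$. For large $q$, let $t_q\ge k_q$ be the first time with $|x(t_q+1)|>r$. Pass to a subsequence along which the active player $i$ and its delays at time $t_q$ are constant, and
$$x(t_q+1)\to x^+,\qquad x(t_q-h)\to x^h\quad(0\le h\le\tau).$$
These limits lie in $\Lambda$. They also lie in $V$. To see this, note that each block involved either occurs in the window at time $k_q$, or was computed later from a view of norm at most $r$. Blocks of the first kind tend to $0$. Blocks of the second kind lie within a vanishing error of the corresponding $V_j$, by Step 2.

Let $y$ be the limiting view, which is assembled from blocks of the $x^h$. Then
$$|x^h|\le r,\qquad |y|\le r,\qquad x_i^+=T_i(y),\qquad |x_i^+|_i\ge r,\qquad x^+=O(r).$$
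Divide by $r$ and let $r\downarrow0$ along a subsequence on which $i$ and the delays are constant and the rescaled vectors converge. The limits $v^+$ and $v^h$ lie in $\mathcal K\subset S$. Since $S$ is a product, the limit $\bar y$ of $y/r$ lies in $S$ as well.

By (2), $v_i^+$ minimizes $Q(z,\bar y_{-i})+\frac{\mu_i}2\|z-\bar y_i\|^2$ over $V_i$. It belongs to $S_i$, so it is also the minimizer over $S_i$. Now (1) gives $1\le|v_i^+|_i\le\rho|\bar y|\le\rho$, a contradiction. $\square$

### 2.4 Weighted and Misspecified Games

**Corollary 1.** *Theorem 1 remains valid for weighted potential games. It also remains valid if player $i$ uses a map $T_i(\cdot,\theta_i(k))$, where $\theta_i(k)\to\theta^*$ a.s. and $\|T_i(y,\theta)-T_i(y)\|\le K\|\theta-\theta^*\|$.*

**Proof.** Positive weights multiply each $\mu_i$ by a positive constant, which leaves $G^\mu$ unchanged. Misspecification adds a vanishing term to $\varepsilon(k+1)$. $\square$

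## 3 Networks with an Obstruction

Section 3.1 builds a quadratic game from an obstruction. Section 3.2 designs delays that amplify any given small impulse in one coordinate. Section 3.3 shows that random activation does not prevent this amplification.

### 3.1 Construction of the Game

Let $W$ be a weighting. For an ordered edge $e=(i,j)$, let $W_e$ be the matrix obtained from $W$ by keeping only the block $W_{ij}$. Then $W=\sum_eW_e$. We write $W_\omega$ for the product associated with a word $\omega$ of ordered edges, and $|\omega|$ for its length.

Call $W$ *frustrated* if:

- **(F1)** its largest eigenvalue is $1$ and is simple, with unit eigenvector $v$;
- **(F2)** the vectors $W_\omega v$ span the whole space;
- **(F3)** $v^TW_\omega v<0$ for some $\omega$.

**Lemma 3.** *If $W$ is frustrated, there is $\theta\in(0,1)$ such that $\sum_\omega\theta^{|\omega|}\|W_\omega z\|=\infty$ for every $z\ne0$.*

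**Proof.** The family $\{W_e\}$ is closed under transposition, so the orthogonal complement of an invariant subspace is invariant. By (F1), one of the two contains $v$, and by (F2) that one is the whole space. Thus the family has no nontrivial invariant subspace.

Let $\phi_\theta(z)$ denote the sum in the statement. Then
$$\phi_\theta(z)=\|z\|+\theta\sum_e\phi_\theta(W_ez).$$
The set on which $\phi_\theta$ is finite is an invariant subspace. If the lemma were false, $\phi_\theta$ would therefore be a norm for every $\theta<1$.

Normalize these norms to have maximum $1$ on the unit sphere, and take a subsequential limit as $\theta\uparrow1$ by the Arzelà–Ascoli theorem. We obtain a nonzero seminorm $\phi$ with
$$\sum_e\phi(W_ez)\le\phi(z).$$
Its kernel is invariant, so $\phi$ is a norm. Since $\phi(Wz)\le\phi(z)$, the spectrum of $W$ lies in $[-1,1]$. Hence $((I+W)/2)^m\to vv^T$, which gives $|v^Tz|\,\phi(v)\le\phi(z)$ for all $z$. Consequently, for every $m$,
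$$\sum_{|\omega|=m}|v^TW_\omega v|\le\frac1{\phi(v)}\sum_{|\omega|=m}\phi(W_\omega v)\le1=v^TW^mv=\sum_{|\omega|=m}v^TW_\omega v.$$
This contradicts (F3). $\square$

**Lemma 4.** *Every obstruction has a frustrated weighting. Moreover, any chosen leaves may be enlarged to the dimension of their neighbors, with invertible blocks on their edges.*

**Proof.** We specify $W$ up to a positive factor. Each block of $v$ lies in the span of the $W_ev$, because $Wv$ is a positive multiple of $v$. For a star with center $c$, the largest eigenvalue of $W$ is simple if that of $\sum_jW_{cj}W_{cj}^T$ is, and $v_c$ is then a top eigenvector of the latter matrix.

*(O1).* Give weight $-\delta$ to one edge and weight $1$ to the others. For $\delta=0$, the top eigenvalue is simple and $v>0$. This persists for small $\delta>0$ and gives (F2). The negative edge gives (F3).

*(O2).* Use the vectors $u_1=(3,0)^T$, $u_2=(1,2)^T$ and $u_3=(1,-2)^T$. Then $\sum_ju_ju_j^T=\operatorname{diag}(11,8)$, so $v_c$ is a multiple of $e_1$. The vectors $e_1$ and $u_2u_2^Te_1$ span the central block, and (F2) follows. Finally, $e_1^Tu_2u_2^Tu_3u_3^Te_1=-3$.

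*(O3).* Put $W_{21}=W_{34}=u=(3,2)^T$ and $W_{23}=F=\operatorname{diag}(1,-2)$. On vectors of the form $(t,z,z,t)$, the characteristic polynomial of $W$ is
$$\lambda^3+\lambda^2-15\lambda-14.$$
It has one root in each of $(-4,-3)$, $(-3,0)$ and $(0,4)$. Its even and odd parts have no common zero, so no two roots are negatives of each other. The graph is bipartite, so the negatives of the roots are also eigenvalues. Thus $W$ has six simple eigenvalues.

By symmetry, $v=(t,z,\pm z,\pm t)$. If $t=0$, then $z$ would be an eigenvector of $F$ orthogonal to $u$, which is impossible. So $v_1v_4\ne0$. Since $u$ and $F^2u$ are independent and $F$ is invertible, (F2) holds. Two walks from vertex $1$ to vertex $4$ have weights $u^TFu=1$ and $u^TF^3u=-23$. One of them gives (F3).

*(O4).* Let $u=(4,0,6)^T$, $u'=(3,6,-2)^T$ and $J=\operatorname{diag}(1,1,-1)$. Use the blocks $U=[u\ \ u']$ and $JU$. The matrix $B=UU^T$ has orthogonal eigenvectors $u,u'$ with eigenvalues $52,49$, and
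$$B+JBJ=2\begin{pmatrix}25&18&0\\18&36&0\\0&0&40\end{pmatrix}.$$
The top eigenvalue of this matrix is simple, and we may take $v_c=(\alpha,\alpha',0)^T$ with $\alpha,\alpha'>0$.

Both $u^Tv_c$ and $u'^Tv_c$ are positive. The span in (F2) therefore contains $u,u',Ju$, which form a basis of the central block, and hence it contains the leaf blocks too. Also,
$$v_c^T(JBJ)^rB^rv_c=(B^rv_c)^TJ(B^rv_c).$$
This is negative for large $r$, because the direction of $B^rv_c$ tends to that of $u$, and $u^TJu=-20$.

To enlarge leaves, pad their blocks with zero columns, perturb them to invertible matrices, and renormalize. Properties (F1) and (F3) persist. So does the spanning of all other blocks by finitely many $W_\omega v$. The invertible blocks then give (F2). $\square$

For a positive definite block matrix $A$ and parameters $\bar\mu_j\ge0$, define
$$E_{ijt}=\bar\mu_j^{\,t}A_{ij}(A_{jj}+\bar\mu_jI)^{-t-1},\qquad i\ne j,\ t\ge0,$$
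with $0^0=1$. Up to sign, $E_{ijt}$ is the effect on player $i$ of an input that player $j$ received $t$ updates before its latest one. Regard it as a matrix with one nonzero block.

Let $\Phi_m(z)$ be the sum of $\|Ez\|$ over all $m$-fold products $E$ of these matrices. This is a finite seminorm, since $\sum_t\|E_{ijt}\|<\infty$. Call $(A,\bar\mu)$ *expansive* if $\sup_m\Phi_m(z)=\infty$ for every nonzero $z$ supported on one block.

**Lemma 5.** *If $G^\mu$ contains an obstruction, there is an expansive pair $(A,\bar\mu)$ on a subgraph of $G$, with dimensions at most $n_i$ and with $\bar\mu_i\le\mu_i$.*

**Proof.** Any auxiliary vertex in the obstruction is one of its leaves. Enlarge these leaves as in Lemma 4, take $\theta$ from Lemma 3, and multiply the weighting by $\vartheta=\sqrt\theta$. The resulting $W$ satisfies
$$I-W\succ0,\qquad\sum_\omega\vartheta^{|\omega|}\|W_\omega z\|=\infty\quad(z\ne0). \tag{3}$$
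Let $W^\circ$ be the restriction of $W$ to the original players. If $i'$ is in the obstruction, set
$$D_i=W_{ii'}W_{ii'}^T\succ0,\qquad\bar\mu_i=\mu_i,\qquad H_i=\mu_iD_i^{-1}.$$
Otherwise set $D_i=0$, $\bar\mu_i=0$ and $H_i=I$. Let $D$ and $H$ be the corresponding block diagonal matrices.

The Schur complement $I-D-W^\circ$ of $I-W$ is positive definite. In particular, $\|D_i\|<1$. Define
$$A=H^{1/2}(I-D-W^\circ)H^{1/2}\succ0.$$
Then $A_{ii}+\bar\mu_iI=H_i$ and $E_{ijt}=-H_i^{1/2}W_{ij}D_j^tH_j^{-1/2}$.

Consider a walk starting at an original player. Its matrix product consists of some number $m\le|\omega|$ of factors $W_{ij}D_j^t$, followed by a final factor $D_i^t$ or $W_{i'i}D_i^t$. The norms of the possible final factors have a finite sum. Hence, for $z$ supported on the block of an original player,
$$\sum_\omega\vartheta^{|\omega|}\|W_\omega z\|\le K\sum_{m\ge0}\vartheta^m\Phi_m(H^{1/2}z)$$
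for a constant $K$. By (3), the sequence $\Phi_m(H^{1/2}z)$ is unbounded when $z\ne0$. $\square$

### 3.2 Design of the Delays

Fix an expansive pair $(A,\bar\mu)$. For parameters $\nu_i\ge\bar\mu_i$, consider the exact unconstrained recursion
$$\xi_i\leftarrow(A_{ii}+\nu_iI)^{-1}(\nu_i\xi_i+g),\qquad g=-\sum_{j\ne i}A_{ij}y_j, \tag{4}$$
where $y_j$ is a past value of $\xi_j$. Choose a player $i_0$ and a coordinate unit vector $z_0$ in its block such that $A_{ji_0}z_0\ne0$ for some $j\neq i_0$.

Divide time into *rounds*, with the last state of each round being the first state of the next. Round $0$ consists of the two states $0$ and $z_0$, in either order.

**Lemma 6.** *There are an integer $m$ and constants $C_0,c_0>0$, independent of $\nu$, with the following property. For each $\nu\ge\bar\mu$ there is a delay rule, depending only on past activations, under which players read only states of the preceding round. If each player is activated at least $C_0(1+\|\nu\|_\infty)$ times in each of the rounds $1,\dots,qm$, then $\|\xi\|_\infty\ge c_02^q$ at some time up to the end of round $qm$.*

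**Proof.** Put $a=\lambda_{\min}(A)$, and let $n$ be the size of $A$. Below, $K$ denotes constants depending only on $(A,\bar\mu)$. By expansiveness and compactness of the unit spheres, there is $m$ such that
$$\max_{1\le h\le m}\Phi_h(z)\ge3n\|z\|\quad\text{for all }z\text{ supported on one block}. \tag{5}$$

For a finite set $Y$, let $w_Y(\ell)=\max_{y,y'\in Y}\ell^T(y-y')$ be its width. This is a seminorm in $\ell$, and it is additive under Minkowski sums of sets. Its maximum on the unit sphere is $\operatorname{diam}Y$.

Let $Y_{j,r}$ be the set of values of $\xi_j$ in round $r-1$. The inputs available to player $i$ in round $r$ form the set $\Sigma_{i,r}=-\sum_{j\ne i}A_{ij}Y_{j,r}$. Put
$$\beta_{i,r}=w_{\Sigma_{i,r}},\qquad b_r=\max_i\operatorname{diam}\Sigma_{i,r},\qquad\sigma_r=b_1+\dots+b_r.$$
Here $b_1>0$ does not depend on $\nu$.

The sets $\Sigma_{i,r}$ and $\Sigma_{i,r+1}$ intersect, and $0\in\Sigma_{i,1}$. So every input through round $r$ has norm at most $\sigma_r$. By (4), every iterate through round $r$ satisfies
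$$\|\xi_i\|\le\max(1,\sigma_r/a)\le K\sigma_r. \tag{6}$$

*Step 1: The rule.* Let $\epsilon\in(0,1)$ be a constant to be chosen below. Fix a symmetric finite $\epsilon$-net of the unit sphere of each block. Put
$$R_i=(A_{ii}+\nu_iI)^{-1},\qquad M=\big\lceil(1+\|\nu\|_\infty/a)\ln(1/\epsilon)\big\rceil,$$
so that $\|\nu_iR_i\|^M\le(\nu_i/(a+\nu_i))^M\le\epsilon$.

In each round, player $i$ devotes $M$ consecutive activations of its own to each direction $\ell$ in its net. When $t$ further activations remain for that direction, it reads values that maximize $\ell^T\nu_i^tR_i^{t+1}g$ over $g\in\Sigma_{i,r}$. After finishing its net, it reads the first state of the round. Finishing requires at most $C_0(1+\|\nu\|_\infty)$ activations, where $C_0$ depends only on $A$ and $\epsilon$.

Define the seminorm
$$u^\nu_{i,r}(\ell)=\sum_{t\ge0}\beta_{i,r}\big(\nu_i^tR_i^{t+1}\ell\big)\le\frac{b_r}a\|\ell\|.$$
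Subtract the values of $\xi_i$ reached for the directions $\ell$ and $-\ell$, and take the inner product with $\ell$. The inputs contribute the terms $t<M$ of this series. The remaining terms sum to at most $\epsilon b_r/a$, and by (6) the two starting values contribute at most $K\epsilon\sigma_r$ in absolute value.

Both $u^\nu_{i,r}$ and $w_{Y_{i,r+1}}$ are $K\sigma_r$-Lipschitz, so the estimate extends from the net to every $\ell$:
$$w_{Y_{i,r+1}}(\ell)\ge u^\nu_{i,r}(\ell)-K\epsilon\sigma_r\|\ell\|. \tag{7}$$

*Step 2: Larger proximal parameters give larger widths.* Drop the indices $i,r$ from $u$, $\beta$, $\nu$ and $\bar\mu$. The definition gives
$$u^\nu((A_{ii}+\nu I)z)=\beta(z)+\nu u^\nu(z).$$
Subtracting $(\nu-\bar\mu)z$ from the argument and using the triangle inequality, we get
$$u^\nu((A_{ii}+\bar\mu I)z)\ge\beta(z)+\bar\mu u^\nu(z).$$
Substitute $z=(A_{ii}+\bar\mu I)^{-1}\ell$ and iterate. This yields $u^\nu\ge u^{\bar\mu}$.

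*Step 3: Growth.* On tuples of seminorms, define $(\Gamma\beta)_i(\ell)=\sum_{j\ne i}\sum_{t\ge0}\beta_j(E_{ijt}^T\ell)$. Additivity of widths, (7) and Step 2 give
$$\beta_{i,r+1}(\ell)\ge(\Gamma\beta_r)_i(\ell)-K\epsilon\sigma_r\|\ell\|.$$
The operator $\Gamma$ is additive, monotone and bounded. Hence, for $1\le h\le m$,
$$\beta_{i,r+h}(\ell)\ge(\Gamma^h\beta_r)_i(\ell)-K_1\epsilon\sigma_{r+m-1}\|\ell\|,$$
where $K_1\ge1$ depends on neither $\nu$ nor $\epsilon$.

Let $z$ be a difference of two points of some $\Sigma_{j,r}$ with $\|z\|=b_r$. Then $\beta_{j,r}(\ell)\ge|\ell^Tz|$. The sum of $(\Gamma^h\beta_r)_i(\ell)$ over all $i$ and all coordinate vectors $\ell$ of block $i$ is therefore at least $\Phi_h(z)$. This sum has $n$ terms. With $\epsilon=1/(4mK_1)$, inequality (5) gives
$$\max_{1\le h\le m}b_{r+h}\ge3b_r-\frac{\sigma_{r+m-1}}{4m}, \tag{8}$$
provided the nets are finished in rounds $r,\dots,r+m-1$.

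Let $r_0=1$, and let $r_{l+1}$ be the first $r>r_l$ with $b_r\ge2b_{r_l}$. We claim that $r_{l+1}\le r_l+m$ for $l<q$. At a first failure of this claim, we would have
$$\sigma_{r_l+m-1}\le2m\sum_{l'\le l}b_{r_{l'}}\le4m\,b_{r_l}.$$
Then (8) gives $\max_{1\le h\le m}b_{r_l+h}\ge2b_{r_l}$, a contradiction.

Thus $r_q\le qm+1$ and $b_{r_q}\ge2^qb_1$. Finally, $b_r$ is at most $K$ times the largest value of $\|\xi\|_\infty$ in round $r-1$. $\square$

### 3.3 Nonconvergence Analysis

We use small unbiased errors. For $s>1$, let the active player update by
$$x_i(k+1)=\Pi_{X_i}\big[T_i(y^i(k))+(k+1)^{-s}\zeta_i(k)\big], \tag{9}$$
where the coordinates of the $\zeta_i(k)$ are independent fair signs, independent of the activations. These errors are summable, so they satisfy both Assumption 3 and the inexactness conditions of [1].

**Theorem 2 (Almost sure failure below a linear threshold).** *Suppose $G^\mu$ contains an obstruction, and fix the activation probabilities. There are a game on $G$ with $X=[-1,1]^n$ and $P(x)=\frac12x^TAx$, $A\succ0$, and a constant $c>0$, with the following property.*

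*For every $s>1$, every sufficiently large $\tau$, and all proximal parameters $\nu$ with $\mu_i\le\nu_i\le c\tau$, there is a delay rule, bounded by $\tau$ and depending only on past activations, under which scheme (9) satisfies*
$$\limsup_{k\to\infty}\|x(k)\|_\infty\ge\tfrac12\quad\text{a.s.}$$
*from every starting point. The game satisfies Assumptions 1 and 2, and its only NE is $0$.*

**Proof.** Take the pair of Lemma 5 and extend $A$ by the identity on all unused coordinates. These coordinates decouple, so Lemma 6 continues to apply, with $\xi$ equal to zero on them.

Use rounds of $\Delta=\lfloor\tau/2\rfloor$ iterations. Reading from the preceding round then causes delays of at most $\tau$. Put $p=\min_ip_i$ and $c=p/(5C_0)$. For large $\tau$, we have $C_0(1+c\tau)\le p\Delta/2$. By Chernoff's bound, a round contains the activations required by Lemma 6 with probability at least
$$\pi_\tau=1-Ne^{-p\Delta/8}.$$
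Take $\tau$ so large that $\pi_\tau\ge2^{-1/(2sm)}$.

For each large integer $l$, start a *trial* at time $k=l^2$. Let $q_l$ be the least integer with $c_02^{q_l}(k+1)^{-s}>1/2$. Then $q_l\le2s\log_2l+O(1)$.

Initialize a virtual copy of (4) by $\xi(k)=0$ and $\xi(k+1)=z_0$, and drive it by the actual activations. During the next $q_lm$ rounds, give the actual scheme the delays that Lemma 6 prescribes for this copy. At all other times, use zero delays. A trial takes $O(\tau\log l)$ iterations, so for large $l$ it ends before time $(l+1)^2$.

Consider the event that $i_k=i_0$ and all $q_lm$ rounds contain enough activations. Conditionally on the history before iteration $k$, it has probability at least
$$p\,\pi_\tau^{q_lm}\ge c_1/l$$
for a constant $c_1>0$. On this event, there is a time $t$ in the trial with $(k+1)^{-s}\|\xi(t)\|_\infty>1/2$.

Let $\tilde x$ be the process started from $x(k)$ with the same activations, delays and signs, but without constraints or projections. Let $\chi$ be the sign of $\zeta_{i_0}(k)$ in the coordinate $z_0$. By linearity,
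$$\tilde x(t)=\chi\,(k+1)^{-s}\xi(t)+\eta(t),$$
where neither $\xi$ nor $\eta$ depends on $\chi$. For at least one of the two values of $\chi$, we therefore have $\|\tilde x(t)\|_\infty>1/2$.

As long as the new actual iterates lie in $[-\frac12,\frac12]^n$, the projection in (9) is inactive. So is the constraint in $T_i$, because each coordinate of the perturbation is smaller than $1/2$. In that case $x$ agrees with $\tilde x$.

Hence, with conditional probability at least $c_1/(2l)$, some actual iterate of the trial lies outside $[-\frac12,\frac12]^n$. Since $\sum_l1/l=\infty$, the conditional Borel–Cantelli lemma shows that this happens infinitely often a.s. $\square$

## 4 Applications

Theorems 1 and 2 answer (P1) and (P2). For connected networks with $N\ge2$ and a common dimension $d$, the networks that tolerate every delay bound are as follows.

| Dimension | Pure BR | All $\mu_i>0$ |
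|---|---|---|
| $d=1$ | trees | trees |
| $d=2$ | paths with two or three players | none |
| $d\ge3$ | two players | none |

### 4.1 Two-Player Games

A two-player network contains no obstruction, so Theorem 1 applies to pure BR in all dimensions. If both players have dimension at least $2$, adding proximal terms creates (O3).

**Corollary 2 (A proximal term can destroy convergence).** *There are a two-player game with $X_1=X_2=[-1,1]^2$ and a strongly convex quadratic potential, and constants $\nu_0,c,C>0$, such that the following hold for all large $\tau$. Let both players use (9) with the same parameter $\nu$.*

*(a) If $0\le\nu<\nu_0$, the iterates converge a.s. to the NE under all delays satisfying Assumption 3.*

*(b) If $1\le\nu\le c\tau$, there are such delays under which they a.s. do not.*

*(c) If $\nu>C\tau$, they again converge a.s. under all such delays.*

**Proof.** Theorem 2 with $\mu=(1,1)$ gives the game and (b).

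For (a), put $|z|_i=\|A_{ii}^{1/2}z\|$, $a=\lambda_{\min}(A)$ and $\kappa=\|A_{11}^{-1/2}A_{12}A_{22}^{-1/2}\|<1$. Testing the optimality condition for $z=T_i(y)$ against the feasible point $0$ gives, for $j\ne i$,
$$|z|_i^2\le-z^TA_{ij}y_j+\nu z^Ty_i\le(\kappa+\nu/a)\,|z|_i\max_l|y_l|_l.$$
Both players are activated infinitely often, and the errors vanish. So $\lambda=\limsup_k\max_i|x_i(k)|_i$ satisfies $\lambda\le(\kappa+\nu/a)\lambda$. Hence $\lambda=0$ if $\nu<\nu_0=a(1-\kappa)$.

For (c), we use [1, Theorem 1]. For compact, player-wise convex potential games with $L$-Lipschitz partial gradients and summable errors, it states that a.s. every limit point is an NE if $\nu>L/2+\sqrt2\,\tau L$. Take $L=\|A\|$ and $C=2L$. $\square$

A pure response depends on one view of the rival. A proximal response combines many earlier views, each multiplied by a different matrix, and the delays can select these views separately. Step 2 of Lemma 6 shows that this freedom grows with $\nu$. A large parameter helps only because, once it is of order $\tau$, the old views expire before they can be exploited.

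### 4.2 Asynchronous Block Jacobi

**Corollary 3.** *The following are equivalent for a network $G$.*

*(a) $G$ contains no obstruction.*

*(b) For every symmetric positive definite linear system with block pattern $G$, exact asynchronous block Jacobi converges. This holds from every starting point, under all bounded delays, and for every order in which each block is updated infinitely often.*

**Proof.** The error of the iteration follows (4) with $\nu=0$. Under (a), Lemma 2 shows that the error is bounded and that its limit superior $\lambda$ in the block-maximum norm satisfies $\lambda\le\rho\lambda$. This gives (b).

If (a) fails, take $A$ from Lemma 5 with $\mu=0$, extended by the identity. Start at $z_0$ and update block $i_0$, which produces the state $0$. Continue cyclically, with rounds of $N\lceil C_0\rceil$ iterations. Lemma 6 supplies bounded delays under which the iterates are unbounded. $\square$

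## 5 Concluding Remarks

Four obstructions decide whether asynchronous BR tolerates every delay bound on a network, and a proximal term counts as one additional leaf. For a given network there is no intermediate regime. Either pure BR works for every $\tau$, or some game forces a common proximal parameter to grow linearly in $\tau$.

The convergence theorem assumes player-wise strong convexity and regular equilibria; degenerate equilibria are not covered. The almost sure lower bound uses delays that depend on past activations and errors that decay at an arbitrarily fast polynomial rate. We do not claim it for independent random delays or for the error-free randomized scheme.
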